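# How Many Extra Sensors Make Selection Over Packet-Dropping Channels Tractable? Nearly Tight Bounds for the Modified Riccati Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A process of order $n$ with positive definite process noise is observed through independent Bernoulli channels, and $d$ of $N$ sensors are to be chosen. The criterion is the upper bound on the expected error covariance given by the modified algebraic Riccati equation. We ask how many sensors an efficient method needs in order to match the best $d$. For reliable channels an additive surplus of $n(n+1)/2$ suffices, but packet drops change the answer. The existing convex relaxation can rank the sensors in exactly the wrong order. We give a tighter semidefinite relaxation whose solution can be rounded to at most $(n+1)(d+n/2)$ sensors that perform at least as well as the best $d$. The order of this factor is nearly optimal. For every $\epsilon>0$ and every fixed rational arrival rate in $(0,1)$, the problem is NP-hard to approximate with $n^{1-\epsilon}d$ sensors, even when all channels are identical and $d$ exceeds any prescribed power of $n$.**

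***Index Terms*—Sensor selection, packet-dropping channels, modified algebraic Riccati equation (MARE), semidefinite relaxation, hardness of approximation.**

## I. Introduction

The Kalman filter [1] was designed for measurements that always arrive. Over a wireless network some are lost, and the error covariance becomes random. Sinopoli *et al.* [2] bounded its expectation by the solution of a modified algebraic Riccati equation (MARE). Equations of this type also give the exact performance of the best constant-gain estimator [3] and, by duality, of optimal state feedback over several erasure channels [4]. The MARE is therefore a natural criterion for deciding which sensors receive a channel.

Sensor selection is best understood for a static unknown vector. Joshi and Boyd [5] replaced the binary decisions by weights in $[0,1]$ and kept the largest weights. Wang *et al.* [6] showed that, for sensors in general position, the relaxed solution uses at most $d+n(n+1)/2$ sensors. Sharper rounding methods followed [7]–[9]. In all of these results the relative loss vanishes when the budget is large compared with the dimension. Partition constraints, by contrast, lead to strong hardness [10].

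For a dynamic process with reliable channels, selection is NP-hard [11], and the error has no constant-factor approximation at the exact budget unless P = NP [12]. Greedy selection has guarantees that depend on the system parameters [13]. The counting argument of [6] still applies, however, so this hardness disappears once $n(n+1)/2$ extra sensors are allowed.

For packet-dropping channels, Yang *et al.* [14] proposed to minimize the MARE bound. They expressed it by a linear matrix inequality (LMI), relaxed the binary variables and kept the largest weights. Their numerical results were close to optimal, but they proved no guarantee. A later formulation with quality-of-service constraints also ends with a heuristic selection step [15].

This paper asks whether a few extra sensors still make the problem of [14] tractable. The methods above do not decide this, because they require the information of a sensor to be a fixed matrix. In the MARE it depends on the covariance, and hence on the other selected sensors. We know of no earlier guarantee for this problem, and of no hardness result that holds for large budgets. We prove three results, all for positive definite process noise.

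1) Suppose the state matrix is invertible, the channels are identical, and the sensors differ only in noise level. Above an explicit signal-to-noise ratio, the method of [14] returns the $d$ *noisiest* sensors whenever its relaxation is feasible (Theorem 1).

2) For arbitrary sensors and arrival rates, a lifted semidefinite program yields at most $(n+1)(d+n/2)$ sensors, and also at most $4(n+1)d+8n$, whose bound is no larger than that of the best $d$ (Theorem 2).

3) Approximation with $n^{1-\epsilon}d$ sensors is NP-hard for any fixed rational arrival rate in $(0,1)$, even for large budgets (Theorem 3). The hard instances have vector measurements and coefficients written in binary.

These statements concern the MARE criterion, not the expected covariance of the time-varying Kalman filter.

Section II sets up the problem. Section III analyzes the existing relaxation, Section IV gives the new one, and Section V states the hardness result. Sections VI and VII contain examples and conclusions. The longer proofs are in the Appendix.

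*Notations:* For symmetric matrices, $X\ge Y$ ($X>Y$) means that $X-Y$ is positive semidefinite (definite). The transpose of $X$ is $X'$, and $e_j$ is a coordinate vector. The parallel sum $U:W$ of $U,W\ge0$ [16] is defined by
$$x'(U:W)x=\min_{x_1+x_2=x}\,(x_1'Ux_1+x_2'Wx_2).$$
It is monotone in both arguments, and $(tU):(tW)=t(U:W)$ for $t\ge0$. The field with $D$ elements is $\mathbb F_D$.

## II. Problem Setup

### A. System and Channel Model

The process and the sensors are
$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\quad i=1,\dots,N,$$
with $x_k\in\mathbb R^n$. The noises are independent, white, zero-mean and Gaussian, with covariances $Q>0$ and $R_i>0$. Write $S_i=C_i'R_i^{-1}C_i$.

A packet of sensor $i$ arrives with probability $\lambda_i\in(0,1)$, independently of everything else. Put $q_i=\lambda_i/(1-\lambda_i)$. We do not require each pair $(C_i,A)$ to be detectable.

### B. Estimation Criterion

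For $t\in[0,1]$ and $X>0$, define the *effective precision* of sensor $i$ by
$$\Phi_i(t,X)=t\lambda_iC_i'\big(R_i+t(1-\lambda_i)C_iXC_i'\big)^{-1}C_i=(q_iX^{-1}):(t\lambda_iS_i).\tag{1}$$
For weights $\gamma\in[0,1]^N$, let
$$g_\gamma(X)=Q+A\Big(X^{-1}+\sum_i\Phi_i(\gamma_i,X)\Big)^{-1}A'.\tag{2}$$
For binary $\gamma$, the matrix inversion lemma identifies (2) with the MARE operator [14, Eq. (21)] of the selected sensors.

By completion of squares, $g_\gamma(X)$ is the least value of
$$\Big(A-\sum_iK_iC_i\Big)X\Big(A-\sum_iK_iC_i\Big)'+Q+\sum_{\gamma_i>0}K_i\Big(\frac{R_i}{\gamma_i\lambda_i}+\frac{C_iXC_i'}{q_i}\Big)K_i'\tag{3}$$
over gains with $K_i=0$ whenever $\gamma_i=0$. For binary $\gamma$, (3) is the covariance update of the predictor that multiplies each received innovation by $K_i/\lambda_i$.

*Lemma 1:* The operator $g_\gamma(X)$ is nondecreasing in $X$ and nonincreasing in each $\gamma_i$ and $S_i$. For $t\ge1$,
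$$g_\gamma(tX)\le tg_\gamma(X)-(t-1)Q.\tag{4}$$
The iterates of $g_\gamma$ from $Q$ are bounded if and only if $g_\gamma(X)\le X$ for some $X>0$. They then increase to a fixed point $V(\gamma)$, and $V(\gamma)\le X$ for every such $X$.

*Proof:* Monotonicity and (4) follow from (1)–(3). The iterates increase because $g_\gamma(Q)\ge Q$. If $g_\gamma(X)\le X$, then $X\ge Q$, so $X$ bounds every iterate. Bounded increasing iterates converge to a fixed point. ■

### C. Problem Description

Let $J(\gamma)=\operatorname{Tr}V(\gamma)$, with $J(\gamma)=\infty$ if the iterates are unbounded. We identify a set $\mathcal T$ of sensors with its indicator vector. Fix an integer $d$ with $1\le d<N$.

*Problem 1:*
$$J^\star(d)=\min_{|\mathcal T|\le d}J(\mathcal T).$$

This is Problem 6 of [14] with unit transmission costs. We want to compute a small set $\mathcal T$ with $J(\mathcal T)\le J^\star(d)$.

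## III. The Existing Convex Relaxation

Taking Schur complements in the LMI [14, Eq. (27)] gives the condition that $X$ dominate (3) for some gains. The relaxation proposed there, Problem 8 of [14], is thus the following.

*Problem 2:*
$$\min\ J(\gamma)\quad\text{s.t.}\quad \gamma\in[0,1]^N,\quad \sum_i\gamma_i\le d.$$

The sensors with the $d$ largest weights are then selected.

*Lemma 2:* Let $A$ be invertible, and let $\gamma$ solve Problem 2 with finite cost. Put $V=V(\gamma)$. Then $\sum_i\gamma_i=d$, and there is $G>0$ such that the numbers $\mu_i=\operatorname{Tr}\big(G\,\partial_t\Phi_i(\gamma_i,V)\big)$ satisfy
$$\mu_i\ge\mu_j\quad\text{whenever }\gamma_i>0\text{ and }\gamma_j<1.\tag{5}$$
Here all $C_i$ are assumed nonzero.

*Proof:* Let $\mathcal L$ be the derivative of $g_\gamma$ at $V$. It preserves positive semidefiniteness by Lemma 1. Differentiating (4) at $t=1$ gives $\mathcal L(V)\le V-Q$, so its spectral radius is below one.

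The implicit function theorem gives a smooth branch of fixed points through $V$ as the weights vary. The trace along this branch dominates $J$, so it has a constrained local minimum at $\gamma$. Its $i$th partial derivative is $-\mu_i$, where
$$G=PA'\Big(\sum_{j\ge0}(\mathcal L^*)^j(I)\Big)AP>0,\qquad P=\Big(V^{-1}+\sum_i\Phi_i(\gamma_i,V)\Big)^{-1}.$$
Every $\mu_i$ is positive, so the whole budget is used. Moving weight from $i$ to $j$ gives (5). ■

*Theorem 1:* Let $A$ be invertible. Suppose that $\lambda_i=\lambda$, $C_i=C$ and $R_i=R/s_i$ with $s_1>\dots>s_N>0$, and that
$$(1-\lambda)\,CQC'\ge (N/d)\,R_N.\tag{6}$$
If Problem 2 has finite value, each of its solutions satisfies $0<\gamma_1\le\dots\le\gamma_N$, with ties only at the value $1$. The $d$ largest weights belong exactly to the $d$ noisiest sensors. This selection maximizes $J$ among all selections of size $d$.

*Proof:* Normalize $R=I$, and let $b_a$ be the eigenvalues of $(1-\lambda)CVC'$. By (6), the smallest of them, $b$, satisfies $bs_N\ge N/d$. Diagonalizing in (1) gives $\mu_i=\mu(s_i,\gamma_i)$, where
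$$\mu(s,t)=s\,\psi(st),\qquad \psi(u)=\sum_a\frac{\omega_a}{(1+b_au)^2},\qquad \omega_a>0.$$
The function $\mu$ decreases strictly in $t$. It also decreases strictly in $s$ on the region $bst\ge1$.

Consequently, no pair $i<j$ satisfies
$$\gamma_j<1,\qquad \gamma_i\ge\gamma_j,\qquad bs_j\gamma_i\ge1.\tag{7}$$
Indeed, such a pair would have $\mu(s_j,\gamma_j)\ge\mu(s_j,\gamma_i)>\mu(s_i,\gamma_i)$, contrary to (5).

The largest weight is at least $d/N$. If it exceeded $\gamma_N$, then (7) would hold with $j=N$. Hence $\gamma_N\ge d/N$.

Now let $\gamma_j<1$. By (5), $s_j\psi(s_j\gamma_j)\le s_N\psi(s_N\gamma_N)$. Since $\psi$ is strictly decreasing, $bs_j\gamma_j\ge bs_N\gamma_N\ge1$. In particular $\gamma_j>0$, and the impossibility of (7) gives $\gamma_i<\gamma_j$ for all $i<j$.

All weights are positive and sum to $d<N$, so fewer than $d$ equal one. Thus $\gamma_{N-d}<\gamma_{N-d+1}$. The last claim follows from monotonicity in the $S_i$. ■

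*Remark 1:* In (1), a fractional weight scales the precision $S_i$ but leaves the channel term $q_iX^{-1}$ intact. A precise sensor therefore obtains almost the full benefit of its channel from a small weight. Example 1 shows that, with unequal arrival rates, rounding can then turn a finite cost into an infinite one.

## IV. A Lifted Relaxation

### A. Optimization Problem

Remark 1 suggests charging for the channel term too. We introduce a matrix $Y_i$ to stand for the product $\gamma_iX^{-1}$, following the reformulation-linearization technique [17].

*Problem 3:* Minimize $\operatorname{Tr}X$ over $\gamma$ and symmetric matrices $X,Y,Y_i,F_i$, subject to
$$\begin{bmatrix}X&I\\ I&Y\end{bmatrix}\ge0,\qquad 
\begin{bmatrix}Y&YA&Y\\ A'Y&Y+\sum_iF_i&0\\ Y&0&Q^{-1}\end{bmatrix}\ge0,\tag{8}$$
$$\begin{bmatrix}q_iY_i&0\\0&\gamma_i\lambda_iS_i\end{bmatrix}\ge\begin{bmatrix}F_i&F_i\\F_i&F_i\end{bmatrix},\tag{9}$$
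$$0\le\gamma_i\le1,\qquad 0\le Y_i\le Y,\qquad \sum_i\gamma_i\le d,\qquad \sum_iY_i\le dY.\tag{10}$$

Constraint (9) says precisely that $F_i\le(q_iY_i):(\gamma_i\lambda_iS_i)$.

### B. Rounding

The next lemma uses known techniques. Its first bound is the counting argument behind [6]. Its second is a one-sided spectral rounding bound of the type in [9], proved by the barrier method of [18].

*Lemma 3:* Let $\Phi_1,\dots,\Phi_N\ge0$ have order $n$, let $\beta\in[0,1]^N$, and put $b=\sum_i\beta_i$. With polynomially many matrix operations one can find $\mathcal T$ such that
$$\sum_{i\in\mathcal T}\Phi_i\ge\sum_i\beta_i\Phi_i,\qquad |\mathcal T|\le\min\{b+n(n+1)/2,\ 4b+8n\}.$$

*Proof:* Deferred to Appendix A. ■

*Theorem 2:* The value of Problem 3 is at most $J^\star(d)$. Any feasible point can be rounded, with polynomially many matrix operations, to a selection $\mathcal T$ with $V(\mathcal T)\le X$ and
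$$|\mathcal T|\le\min\{(n+1)(d+n/2),\ 4(n+1)d+8n\}.\tag{11}$$
In particular, an optimal point gives $J(\mathcal T)\le J^\star(d)$.

*Proof:* Given a binary $\gamma$ within the budget and of finite cost, take
$$X=V(\gamma),\qquad Y=X^{-1},\qquad Y_i=\gamma_iY,\qquad F_i=\gamma_i\Phi_i(1,X).$$
Then (9) and (10) hold, and (8) follows from $g_\gamma(X)=X$ by Schur complements. This proves the first claim.

Conversely, take a feasible point. By (8), $Y>0$ and $Y^{-1}\le X$. Set
$$\beta_i=\min\{1,\ \gamma_i+\operatorname{Tr}(Y^{-1}Y_i)\}.$$
By (10), we have $\gamma_i\le\beta_i$, $Y_i\le\beta_iY$ and $\sum_i\beta_i\le(n+1)d$. Hence
$$F_i\le(\beta_iq_iY):(\beta_i\lambda_iS_i)=\beta_i\Phi_i(1,Y^{-1}).$$

Apply Lemma 3 to the fixed matrices $\Phi_i(1,Y^{-1})$. The resulting set satisfies (11) and $\sum_{i\in\mathcal T}\Phi_i(1,Y^{-1})\ge\sum_iF_i$. The second LMI in (8) remains valid with this larger sum, and its Schur complement gives $g_{\mathcal T}(Y^{-1})\le Y^{-1}$. Lemma 1 yields $V(\mathcal T)\le Y^{-1}\le X$. ■

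*Remark 2:* For a power budget $\sum_ic_i\gamma_i\le\mathcal E$, weight both sums in (10) by $c_i$ and replace $d$ by $\mathcal E$. The counting argument then gives total power at most $(n+1)\mathcal E+\frac{n(n+1)}2\max_ic_i$.

*Remark 3:* Exact semidefinite programming is unnecessary. Suppose the data, a number $\bar J\ge J^\star(d)$ and $\zeta\in(0,1]$ are rational. For an optimal binary $\gamma^\star$, put $X_1=(1+\zeta/2)V(\gamma^\star)$. By (4), $g_{\gamma^\star}(X_1)\le X_1-\zeta Q/2$. Take
$$X=X_1+\eta I,\quad Y=X_1^{-1},\quad \gamma_i=(1-\eta)\gamma_i^\star+\frac{\eta}{2N},$$
$$Y_i=\gamma_iY,\quad F_i=\gamma_i\Phi_i(1,X_1)-\eta I.$$
Since $Q\le X_1\le2\bar JI$, a small $\eta$ of polynomial bit length satisfies every constraint with a margin of polynomial bit length. The feasible set with $\operatorname{Tr}X\le(1+\zeta)\bar J$ also lies in a ball whose radius has polynomial bit length. The ellipsoid method therefore finds a point of it in polynomial time.

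## V. The Limit of Efficient Selection

For reliable channels, (1) becomes $\Phi_i(t,X)=tS_i$. Lemma 3 then rounds Problem 2 to $d+n(n+1)/2$ sensors with no loss. The next theorem shows that no such result is possible at any arrival rate below one, unless P = NP.

*Theorem 3:* Fix a rational $\lambda\in(0,1)$, a number $\epsilon\in(0,1)$ and an integer $\kappa\ge1$. There is $\delta>0$ for which the following task is NP-hard. Given a rational instance with all $\lambda_i=\lambda$, a budget $d\ge n^\kappa$ and a number $\bar J$, distinguish between:

1) $J^\star(d)\le\bar J$;

2) $J(\mathcal T)>2^{n^\delta}\bar J$ for every $\mathcal T$ with $|\mathcal T|\le n^{1-\epsilon}d$.

The task remains NP-hard if every pair $(C_i,A)$ is required to be observable.

*Proof:* Deferred to Appendix B. ■

*Remark 4:* If $n^{1-\epsilon}d$ is replaced by the bound (11), Theorem 2 and Remark 3 distinguish the two cases in polynomial time. The exponent of $n$ in Theorem 2 is thus optimal unless P = NP.

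The proof uses two effects of packet loss.

- An unstable mode is tracked accurately only when enough sensors measure it. This creates an all-or-nothing decision at any budget size.
- The term $C_iXC_i'$ in (1) turns the covariance of one part of the state into measurement noise for another. The MARE can therefore carry out a computation on covariance matrices.

## VI. Examples

For a first-order system with all $C_i\neq0$, the product $X\Phi_i(1,X)$ increases to $q_i$ as $X\to\infty$. By Lemma 1,
$$J(\mathcal T)<\infty\iff 1+\sum_{i\in\mathcal T}q_i>A^2.\tag{12}$$

*Example 1:* Let $A=2$, $Q=C_i=1$ and $d=1$. Sensor 1 has $\lambda_1=4/5$ and $S_1=100N^3$. The others have $\lambda_i=1/N$ and $S_i=1$. By (12), sensor 1 alone has finite cost, while all the others together have infinite cost.

In Problem 2, condition (5) forces $\gamma_2=\dots=\gamma_N$. Suppose $\gamma_1\ge\gamma_2$, so that $\gamma_1\ge1/N$ and $\gamma_2<1$. Since $V\ge1$,
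$$\frac{\mu_1}{G}\le\frac{20N^2}{S_1V^2}=\frac1{5NV^2}<\frac1{4NV^2}\le\frac{\mu_2}{G},$$
which contradicts (5). Sensor 1 thus has the strictly smallest weight, and even keeping the $N-1$ largest weights gives infinite cost. Theorem 2 gives at most three sensors with cost at most $J^\star(1)$.

*Example 2:* Let $n\ge2$, $Q=I$ and $A=\alpha I$. Each coordinate has $d$ scalar sensors with unit noise and arrival rate $\lambda$. Put $q=\lambda/(1-\lambda)$ and $\alpha^2=1+(d-\frac12)q$. By (12), finite cost requires all $nd$ sensors.

Problem 3 is nevertheless feasible with budget $d$. Take $Y=X^{-1}=yI$ with $y$ small, and for a sensor on coordinate $j$ set
$$\gamma_i=\frac1n,\qquad Y_i=ye_je_j',\qquad F_i=\Big(\frac1{qy}+\frac n\lambda\Big)^{-1}e_je_j'.$$
Hence the factor $n+1$ in the rounding statement of Theorem 2 cannot be reduced below $n$.

## VII. Conclusion

For large budgets and reliable channels, a vanishing fraction of extra sensors makes selection tractable. Under the MARE criterion with packet drops, the required factor lies between $n^{1-\epsilon}$ and about $n+1$, unless P = NP. The upper bound is attained by a lifted relaxation, whereas the existing relaxation can discard the best sensors.

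We do not know whether the hardness persists for scalar measurements or for coefficients of polynomial magnitude.

## Appendix

The hardness proof needs two preliminary lemmas. The first is due to Guruswami, Umans and Vadhan.

*Lemma 4 ([19, Theorem 3.3]):* Let $h,\ell$ be positive integers, and let $E$ be irreducible of degree $r$ over $\mathbb F_D$. For a polynomial $p$ of degree below $r$, put $p_i=p^{h^i}\bmod E$ and
$$\mathcal N(p)=\{(t,p_0(t),\dots,p_{\ell-1}(t)):t\in\mathbb F_D\}\subset\mathcal R:=\mathbb F_D^{\ell+1}.$$
For every set $\mathcal C$ of at most $h^\ell$ such polynomials, the union $\mathcal N(\mathcal C)$ has at least $(D-(r-1)(h-1)\ell)\,|\mathcal C|$ elements.

We take $h$ and $D$ to be powers of two with $D\ge8r\ell h$, so that
$$|\mathcal N(\mathcal C)|\ge\tfrac78D|\mathcal C|\qquad\text{for }|\mathcal C|\le h^\ell.\tag{13}$$
In characteristic two, $E$ can be found in deterministic polynomial time [19].

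Regard $p\in\mathbb F_2^r$ as a polynomial, and let $\chi(p)\in\mathbb R^{\mathcal R}$ be the indicator of $\mathcal N(p)$. The maps $p\mapsto p_i$ are additive, as observed in [20]. Thus each $a\in\mathbb F_2^r$ has an explicit permutation matrix $\Pi_a$ with $\Pi_a\chi(p)=\chi(p+a)$ for all $p$.

The second lemma adapts the $\ell_1$ isometry property of expanders [21] to a set of ignored coordinates.

*Lemma 5:* Let $\mathcal C\subset\mathbb F_2^r$ with $|\mathcal C|\le h^\ell$, and let $Z\subset\mathcal R$. There is $\mathcal C^\circ\subset\mathcal C$ with $|\mathcal C^\circ|\le8|Z|/D$ such that every $f=\sum_{p\in\mathcal C}c_p\chi(p)$ satisfies
$$\frac D2\sum_{p\in\mathcal C\setminus\mathcal C^\circ}|c_p|\le\sum_{y\notin Z}|f_y|.$$

*Proof:* Choose $\mathcal C^\circ$ maximal subject to $|\mathcal N(\mathcal C^\circ)\setminus Z|\le\frac34D|\mathcal C^\circ|$. The size bound follows from (13).

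By maximality, every $\mathcal S\subset\mathcal C\setminus\mathcal C^\circ$ has at least $\frac34D|\mathcal S|$ neighbors outside $Z\cup\mathcal N(\mathcal C^\circ)$. Hall's theorem gives disjoint sets $\mathcal P_p\subset\mathcal N(p)$ of $\frac34D$ such neighbors, one for each $p\in\mathcal C\setminus\mathcal C^\circ$.

For $y\in\mathcal P_p$, bound $|f_y|$ below by $|c_p|$ minus the absolute values of the other coefficients present at $y$. None of these belongs to $\mathcal C^\circ$. On summing, each $|c_p|$ is added $\frac34D$ times and subtracted at most $\frac14D$ times. ■

### A. Proof of Lemma 3

While more than $n(n+1)/2$ weights are fractional, their matrices are linearly dependent. Move along a dependence, in a direction that does not increase the total weight, until a weight reaches $0$ or $1$. Rounding up the remaining weights gives the first bound.

For the second bound, select all indices with $\beta_i\ge1/4$. Call the others *light*, and let $b_0$ be their total weight. At most $4(b-b_0)$ indices have been selected. Restrict to the range of the light sum and change coordinates so that $\sum_{\rm light}\beta_i\Phi_i=I_p$, where $p\le n$. If $p=0$ we are done.

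Put $\Delta=1/(2b_0+4p)$ and $\theta_t=-1+t\Delta$. After $t$ rounds we maintain a sum $U$ of the matrices of at most $t$ distinct light indices, with
$$U>\theta_tI,\qquad \operatorname{Tr}(U-\theta_tI)^{-1}\le p.$$
This holds initially with $U=0$. We stop when $U\ge I$.

Otherwise the least eigenvalue of $U$ lies in $[\theta_t+1/p,\,1)$. Since $\Delta\le1/(4p)$, we have $\theta_{t+1}<1$, and $\Psi=(U-\theta_{t+1}I)^{-1}>0$ satisfies
$$\operatorname{Tr}\Psi\le2p,\qquad \operatorname{Tr}\Psi\le p+\Delta\operatorname{Tr}\Psi^2.$$
If $\operatorname{Tr}\Psi\le p$, add nothing in this round.

If $\operatorname{Tr}\Psi>p$, the Cauchy–Schwarz inequality gives $\operatorname{Tr}\Psi\le\operatorname{Tr}\Psi^2$. Hence
$$\operatorname{Tr}(U\Psi^2)=\operatorname{Tr}\Psi+\theta_{t+1}\operatorname{Tr}\Psi^2\le2\operatorname{Tr}\Psi^2.$$
Over the unused light indices, $I-U/4\le\sum\beta_i\Phi_i\le I$. Therefore
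$$\sum\beta_i\operatorname{Tr}(\Phi_i\Psi^2)\ge\tfrac12\operatorname{Tr}\Psi^2,\qquad \sum\beta_i\big(1+\operatorname{Tr}(\Phi_i\Psi)\big)\le b_0+2p.$$
So some unused index satisfies
$$\operatorname{Tr}(\Psi^{-1}+\Phi_i)^{-1}\le\operatorname{Tr}\Psi-\frac{\operatorname{Tr}(\Phi_i\Psi^2)}{1+\operatorname{Tr}(\Phi_i\Psi)}\le\operatorname{Tr}\Psi-\Delta\operatorname{Tr}\Psi^2\le p.$$
The first inequality uses $(I+W)^{-1}\le I-W/(1+\operatorname{Tr}W)$ with $W=\Psi^{1/2}\Phi_i\Psi^{1/2}$. Adding this index preserves the invariant.

Each round has $\theta_{t+1}<1$, so there are fewer than $4b_0+8p$ rounds. The total is at most $4b+8n$. ■

### B. Proof of Theorem 3

We reduce from the coset weight problem, which is NP-complete [22]. We use it in the following form. Given $a_1,\dots,a_m,b\in\mathbb F_2^r$ with $a_1=0$, and $1\le w\le m$, decide whether $b$ is a sum of $w$ of the $a_j$, with repetitions allowed. Encoding a witness by neighborhoods in a bipartite graph, so as to obtain a large gap, is an idea of Umans [23].

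*Step 1: Parameters.* Let $s=\max\{r,m\}$, which we may assume exceeds any fixed constant. Put $\ell=\lceil5/\epsilon\rceil$. Let $h$ be the least power of two with $h\ge(16s\ell)^{\ell+1}$, and let $D$ be the least power of two with $D\ge8s\ell h$. Set
$$M=|\mathcal R|=D^{\ell+1}\le h^{\ell+2},\qquad B=4^h,\qquad \Pi_j=\Pi_{a_j},$$
$$q=\frac{\lambda}{1-\lambda},\qquad \nu=\lceil1/q\rceil,\qquad \rho=4\nu q\ge4.$$

The state consists of a scalar $o$ and the following blocks in $\mathbb R^{\mathcal R}$: $z$, $v_0$, and $u_{k,l}$ for $1\le k\le w$ and $0\le l\le h$. From here on $k$ indexes layers, not time. Write $v_k=u_{k,h}$ for $k\ge1$. Then
$$h\le n=M(2+w(h+1))+1\le h^{\ell+4}.$$

Finally put $\alpha=n^{\kappa+2}$, $K=\lceil2\alpha^2/q\rceil$ and $\Lambda=\rho whm$. For large $s$,
$$2\alpha^2\le Kq\le4\alpha^2,\qquad 1+\Lambda\le Kq/16,\qquad K\ge n^\kappa.\tag{14}$$

*Step 2: The instance.* The matrix $A$ acts by
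$$z^+=\alpha z,\quad v_0^+=0,\quad u_{k,0}^+=0,\quad u_{k,l+1}^+=u_{k,l},\quad o^+=2^h\chi(b)'v_w.$$
The matrix $Q$ is block diagonal. Its block is $BI$ on each $u_{k,0}$, and on $v_0$ it is
$$X_0=I+B\big(I-\chi(0)\chi(0)'/D\big).$$
All its other blocks are identities.

Every sensor has $R_i=(1-\lambda)I$, so that $\Phi_i(1,X)=qC_i'(I+C_iXC_i')^{-1}C_i$. There are three kinds.

- *Coordinate sensors:* $K$ copies of the measurement $z_y$, for each $y\in\mathcal R$.
- *Background sensors:* $K$ copies of $2^{-h}z$.
- *Gate sensors:* $\nu$ copies of $u_{k,l}\pm\Pi_jv_{k-1}\pm z$, for each $k$, each $l<h$, each $j$ and each of the four sign patterns.

There are $\Lambda/q\le K$ gate sensors. Set
$$d=K(wD+2),\qquad \bar J=B(2n+6D^2).$$
The construction takes polynomial time, and $d\ge n^\kappa$.

*Step 3: The MARE of the instance.* Consider a selection containing all background and gate sensors, and $t_y$ coordinate sensors for each $y$.

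If $X$ is block diagonal, $C_iXC_i'$ is the same for the four sign patterns of a gate. The off-diagonal blocks of their effective precisions then cancel. The matrix $A$ has at most one nonzero block in each block row and each block column. Hence the iterates of (2) from $Q$ are block diagonal.

The iterates are also bounded. By (14) and the background sensors, a $z$-block $X_z$ is mapped to at most $I+(BI+X_z)/2$, so it stays below $(B+2)I$. The block of $u_{k,l}$ stays below $(B+l)I$, which also bounds the entry of $o$.

Thus $V$ exists. Denote its blocks by $X_z$, $X_0$ and $X_{k,l}$, and put
$$X_k=X_{k,h},\qquad N_{kj}=\Pi_jX_{k-1}\Pi_j'+X_z\qquad(k\ge1).$$
The fixed-point equation gives $X_{k,0}=BI$ and
$$X_{k,l+1}=I+\Big(X_{k,l}^{-1}+\rho\sum_j(I+X_{k,l}+N_{kj})^{-1}\Big)^{-1},\tag{15}$$
$$X_z=I+\alpha^2\Big(X_z^{-1}+\sum_y\frac{qt_y\,e_ye_y'}{1+(X_z)_{yy}}+Kq(BI+X_z)^{-1}+\Xi\Big)^{-1}.\tag{16}$$
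Here $\Xi=\rho\sum_{k,\,l<h,\,j}(I+X_{k,l}+N_{kj})^{-1}$, so $0\le\Xi\le\Lambda X_z^{-1}$.

No sensor involves $v_w$, so the entry of $V$ for $o$ is
$$1+B\,\chi(b)'X_w\chi(b).\tag{17}$$
Every other diagonal entry of $V$ is at most $2B$.

*Step 4: A solution gives case 1).* Let $0=b_0,b_1,\dots,b_w=b$ be the partial sums of a solution. Take $t_y=K$ on $\mathcal N(b_1)\cup\dots\cup\mathcal N(b_w)$, and $t_y=0$ elsewhere. This selection has at most $d$ sensors.

If $t_y=K$, then (14) and (16) give $(X_z)_{yy}\le1+(1+(X_z)_{yy})/2$. Thus $(X_z)_{yy}\le3$, and $\chi(b_k)'X_z\chi(b_k)\le3D^2$ for $k\ge1$.

We show by induction that $\chi(b_k)'X_k\chi(b_k)\le6D^2$. For $k=0$ the left side equals $D$. For $k\ge1$, choose $j$ with $b_k=b_{k-1}+a_j$, and put $\xi_l=\chi(b_k)'X_{k,l}\chi(b_k)$. Keeping only the $j$th term inside the outer inverse in (15) gives
$$\xi_{l+1}\le D+\tfrac14(D+\xi_l+6D^2+3D^2)\le\tfrac14\xi_l+\tfrac72D^2.$$
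Since $\xi_0=4^hD$, we obtain $\xi_h\le D+\frac{14}3D^2\le6D^2$. By (17), the cost is at most $\bar J$.

*Step 5: Absence of a solution gives case 2).* Let $|\mathcal T|\le n^{1-\epsilon}d$. Add all background and gate sensors, which cannot increase the cost. Put $Z=\{y:t_y>K/16\}$. Then $|Z|\le32n^{1-\epsilon}wD$. The choice of $\ell$ gives $n^{1-\epsilon}\le h^{\ell-1}$, so
$$8m|Z|/D\le256s^2h^{\ell-1}<h^\ell.\tag{18}$$

Write $Y_z=X_z^{-1}$. By (16), $\alpha^2Y_z$ is at most the matrix inside the outer inverse. Take its diagonal entry at $y\notin Z$, and use $1/(X_z)_{yy}\le(Y_z)_{yy}$. This gives
$$(\alpha^2-1-\Lambda-qt_y)(Y_z)_{yy}\le Kq/B.$$
By (14), $(Y_z)_{yy}\le8/B$. With $\eta_0=3M/\sqrt B$, the Cauchy–Schwarz inequality now yields
$$f'X_zf\le1\quad\Longrightarrow\quad\sum_{y\notin Z}|f_y|\le\eta_0.\tag{19}$$

Let $\eta_k=(6h\rho m)^k\eta_0$. We claim that for $0\le k\le w$ there is a set $\mathcal C_k$ of fewer than $h^\ell$ vectors, each a sum of $k$ of the $a_j$, such that
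$$f'X_kf\le1\quad\Longrightarrow\quad\operatorname{dist}_1\big(f,\operatorname{span}\chi(\mathcal C_k)\big)\le\eta_k.\tag{20}$$
Here $\operatorname{dist}_1$ is distance in the $\ell_1$ norm. For $k=0$, the definition of $X_0$ gives (20) with $\mathcal C_0=\{0\}$.

For $k\ge1$, apply Lemma 5 to $\mathcal C_{k-1}+a_j$ and $Z$, and call the resulting set $\mathcal C^\circ_j$. Let $\mathcal C_k=\bigcup_j\mathcal C_j^\circ$. By (18) it has fewer than $h^\ell$ elements.

Equation (15) implies $X_{k,l+1}^{-1}\le X_{k,l}^{-1}+\rho\sum_jN_{kj}^{-1}$. Therefore
$$X_k^{-1}\le\widehat Y:=B^{-1}I+h\rho\sum_jN_{kj}^{-1}.$$
Suppose $f'X_kf\le1$, and put $x=\widehat Y^{-1}f$ and $f_j=N_{kj}^{-1}x$. Then $x'\widehat Yx\le1$, so
$$f=B^{-1}x+h\rho\sum_jf_j,\qquad \|B^{-1}x\|_1\le\eta_0,\qquad f_j'N_{kj}f_j\le1.$$

The last inequality lets us apply the induction hypothesis to $\Pi_j'f_j$ and (19) to $f_j$. Thus $f_j$ is within $\eta_{k-1}$ of some $\tilde f_j\in\operatorname{span}\chi(\mathcal C_{k-1}+a_j)$, and the $\ell_1$ norm of $\tilde f_j$ outside $Z$ is at most $2\eta_{k-1}$.

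By Lemma 5, deleting the terms of $\tilde f_j$ outside $\mathcal C_j^\circ$ changes it by at most $4\eta_{k-1}$. Hence $f$ is within $\eta_0+5h\rho m\,\eta_{k-1}\le\eta_k$ of $\operatorname{span}\chi(\mathcal C_k)$. This proves (20).

There is no solution, so $b\notin\mathcal C_w$. Apply Lemma 5 to $\mathcal C_w\cup\{b\}$ with no ignored coordinates. It shows that $\chi(b)$ has distance at least $D/2$ from $\operatorname{span}\chi(\mathcal C_w)$. By (20),
$$\chi(b)'X_w\chi(b)\ge D^2/(4\eta_w^2).$$
Together with (17), this gives
$$\frac{J(\mathcal T)}{\bar J}\ge\frac{4^h}{36M^2(2n+6D^2)(6h\rho m)^{2w}}=2^{2h-O(s\log h)}.$$
Since $s\log h=o(h)$, the ratio exceeds $2^{h+1}$ for large $s$. With $\delta=1/(\ell+4)$ we have $h\ge n^\delta$, so case 2) holds with a factor of two to spare.

*Step 6: Observable sensors.* Step 3 provides an integer $\Omega$ of polynomial bit length such that $V\le\Omega I$ for every selection containing all background and gate sensors. Replace each $S_i$ by $S_i+\varsigma I$, where $\varsigma=1/(2N\Omega^2)$. This is realized by $C_i=I$ and $R_i=(S_i+\varsigma I)^{-1}$. Case 1) is preserved by Lemma 1.

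For case 2), take such a selection. Let $g$, $\Phi_i$ and $V$ refer to the original instance, and let $X\le\Omega I$ be the fixed point of the modified one.

In the parallel sum (1), the minimizing $x_2=(qX^{-1}+\lambda S_i)^{-1}qX^{-1}x$ satisfies $x_2'X^{-1}x_2\le x'X^{-1}x$. Using the same splitting for the modified sensor bounds its effective precision by $\Phi_i(1,X)+\varsigma\Omega X^{-1}$. Since $Q\ge I$,
$$g(X)\le(1+N\varsigma\Omega)X\le X+Q/2.$$
By (4), $g(2X)\le2X$, and hence $V\le2X$. The spare factor in Step 5 absorbs this loss. ■
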